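# False discovery rate control for conformal link prediction by counting label swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Ma, Xia, Zhang and Zhou (2025) showed that their conformal link prediction method controls the false discovery rate (FDR) over all missing links of a graphon network, for every missing pattern independent of the network. We give a short, self-contained proof. It rests on a deterministic inequality: when a test node swaps labels in turn with each node of its calibration block, the e-value it receives through false rejection averages to at most one. The proof uses no conditional independence, oracle p-values, super-uniformity lemma or leave-one-out analysis. It needs only exchangeability of the finite network, and it also covers undirected and bipartite networks.

## 1 Introduction

When many missing links of a network are predicted at once, one wants only a small fraction of the reported links to be wrong. This is difficult to guarantee because the predictions share data and the observed entries may be placed irregularly. The conformal link prediction method (`clp`) of Du et al. (2025) gives such a guarantee in finite samples. We show that their main result, Theorem 2.5 of that paper, follows from one counting inequality.

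Let $\mathbf A\in\mathbb R^{n\times n}$ be the adjacency matrix of a directed network, with zero diagonal. Let $\mathbf M\in\{0,1\}^{n\times n}$ be fixed or random, with $M_{i,j}=1$ when $A_{i,j}$ is unobserved.

**Assumption 1.** $\mathbf M$ and $\mathbf A$ are independent.

Write $\mathcal D=\{(i,j):i\ne j,\ M_{i,j}=1\}$ and $N=|\mathcal D|$, and ignore the trivial case $N=0$. Given thresholds $c_{i,j}$, the hypotheses are the events

$$
H_{i,j}=\{A_{i,j}\le c_{i,j}\},\qquad (i,j)\in\mathcal D .
$$

For a rejection set $\mathcal R$, define

$$
\mathrm{FDP}(\mathcal R)=\frac{1}{|\mathcal R|\vee1}\sum_{(i,j)\in\mathcal R}\mathbf 1_{H_{i,j}},
\qquad
\mathrm{FDR}=\mathbb E\{\mathrm{FDP}(\mathcal R)\mid\mathbf M\}.
$$

### 1.1 Related literature

Marandon (2024) and Blanchard et al. (2024) study conformal FDR control for binary links. Lunde et al. (2026) construct prediction sets for exchangeable arrays whose missingness may depend on the data. The `clp` method applies the BH procedure (Benjamini and Hochberg, 1995) within rows and converts the decisions into e-values. It averages these as in Ren and Barber (2024) and then applies the e-BH procedure (Wang and Ramdas, 2022).

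The main work lies in showing that the e-values are valid. Du et al. condition on latent node variables, establish validity and independence of the local p-values, and use the leave-one-out analysis of Ferreira and Zwinderman (2006). Conditional exchangeability can replace independence in arguments of this kind; see Fithian and Lei (2022) and Lee et al. (2026, Section 2.2.1). For random hypotheses, Jin and Candès (2023) and Bai and Jin (2024) pass through an oracle p-value computed from the unobserved response. Wang (2022) collects short proofs for BH and e-BH.

The closest antecedent of our argument is Blanchard and Roquain (2008, Lemma 3.2(i) and Proposition 3.3). They analyze BH for independent p-values using only self-consistency and monotonicity, and our choice of a largest rejected p-value is a finite version of their idea. Counting ranks and averaging over relabelings are standard in conformal and permutation inference (Vovk et al., 2005; Harrison, 2012). Our aggregation step is the inequality of Wang and Ramdas (2022), which we reprove.

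### 1.2 Our contributions

First, we bound each local e-value directly, without proving anything about the marginal or joint law of the p-values. The bound, Proposition 1, holds for every matrix. Probability enters only when we take its expectation.

Second, we obtain the local and global FDR theorems of Du et al. for all their parameter choices and under a weaker model assumption. The undirected and bipartite cases need no separate argument. The method and its guarantee under the graphon model are due to Du et al.; our contribution is the proof.

## 2 FDR control by counting label swaps

### 2.1 The model

In the weighted graphon model, the nodes carry i.i.d. uniform variables $\xi_1,\dots,\xi_n$, and $A_{u,v}$ is drawn from a distribution with parameter $f(\xi_u,\xi_v)$. Relabeling the nodes permutes the $\xi$'s and preserves the sampling rule. Hence

$$
(A_{\pi(u),\pi(v)})_{u,v\in[n]}\overset d=\mathbf A
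\quad\text{for every permutation }\pi\text{ of }[n]. \tag{1}
$$

We assume only (1). It also holds for a uniform random graph with a prescribed number of edges, and for any fixed network whose nodes are labeled uniformly at random.

### 2.2 Construction of the local tests

We restate Algorithm 1 of Du et al. A *run* consists of a row $i$, a batch $J$ of $m$ missing columns in that row, a training set $T$, and a calibration set $C_j$ for each $j\in J$. The sets $T$ and $C_j$, $j\in J$, are pairwise disjoint subsets of $\{k\ne i:M_{i,k}=0\}$. All these splits are chosen using $\mathbf M$ and external randomness only. Their sizes play no role below, and $T$ or $C_j$ may be empty. Call $B_j=C_j\cup\{j\}$ the *block* of $j$.

For $s,s'\in T$, let $\Omega_j(s,s')$ be the set of rows in $T$ that are observed in every column of $B_j\cup\{s,s'\}$. Given a kernel $K$, the prediction for $k\in B_j$ is

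$$
\widehat A_{i,k}=\frac{\sum_{s\in T}K(\widehat d_{k,s})A_{i,s}}{\sum_{s\in T}K(\widehat d_{k,s})},
\qquad
\widehat d_{k,s}=\frac1{|T|-1}\sum_{s'\in T\setminus\{s\}}
\frac{\big|\sum_{u\in\Omega_j(s,s')}(A_{u,k}-A_{u,s})A_{u,s'}\big|}{|\Omega_j(s,s')|},
$$

where an average with zero denominator is set to $1$.

To break ties, give the nodes i.i.d. uniform marks $U_k$, independent of everything else. The run reads only the rows $T\cup\{i\}$, so we define *column* $k$ to be

$$
X_k=\big((A_{u,k})_{u\in T\cup\{i\}},\,U_k\big),
$$

and write $X_T=(X_s)_{s\in T}$. The sets $\Omega_j(s,s')$ do not depend on $k$. Thus, once $\mathbf M$ and the splits are fixed, there is a single function $g_j$ such that

$$
\widehat A_{i,k}=g_j(X_k,X_T)\qquad\text{for all }k\in B_j. \tag{2}
$$

This is all we use about the predictor.

Define the scores $V_k=(A_{i,k}-\widehat A_{i,k},U_k)$ and the test value $\widehat V_j=(c_{i,j}-\widehat A_{i,j},U_j)$, and order these pairs lexicographically. The p-values are

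$$
p_j=\frac{1+\#\{l\in C_j:V_l\le\widehat V_j\}}{|B_j|},\qquad j\in J. \tag{3}
$$

The BH procedure at level $\alpha_{\rm BH}$ rejects $R=\{j\in J:p_j\le t\}$, where

$$
t=\frac{\alpha_{\rm BH}\widehat\ell}{m},\qquad
\widehat\ell=\max\Big\{\ell\in\{0,\dots,m\}:\#\{j\in J:p_j\le\alpha_{\rm BH}\ell/m\}\ge\ell\Big\}. \tag{4}
$$

By (4), lowering a p-value cannot lower $t$. Also $|R|=\widehat\ell$: we have $|R|\ge\widehat\ell$, so $\ell=|R|$ qualifies in (4). The e-values of Du et al. are therefore

$$
e_j=\frac{m\,\mathbf 1\{j\in R\}}{\alpha_{\rm BH}(|R|\vee1)}
=\begin{cases}1/t,&p_j\le t,\\ 0,&p_j>t.\end{cases} \tag{5}
$$

**Remark 1 (Conventions).** Du et al. write (3) with a strict inequality and no marks. They exclude ties in their Theorem 2.2 and otherwise prescribe random tie-breaking in their Remark 2.1. Formula (3) covers both cases. Our proof also allows constant marks, which count ties against rejection. The sentence after their equation (6) rejects p-values strictly below $p_{(\widehat\ell)}$, and we read this as a misprint for the usual BH rule (4). Both conventions are needed: Section B shows that the theorem is false if either is dropped.

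### 2.3 Step 1: bounding the local e-values

Fix a run and $j\in J$. Put $W_j=e_j\mathbf 1_{H_{i,j}}$, which is positive exactly when $j$ is falsely rejected. For $k\in B_j$, a superscript $(k)$ denotes a quantity recomputed after swapping the node labels $j$ and $k$ in the complete data $(\mathbf A,U)$. The missing pattern, the splits and the thresholds stay in place. The swap with $k=j$ changes nothing.

The idea is that if a fraction $x$ of the swaps make $j$ a false rejection, then each of those swaps has BH threshold at least $x$, and so has e-value at most $1/x$.

**Proposition 1 (Swap inequality).** *For every matrix $\mathbf A$ and all values of the marks,*

$$
\sum_{k\in B_j}W_j^{(k)}\le|B_j| .
$$

Under (1), the terms of this sum have equal expectations. This gives valid e-values and recovers Theorem 2.4 of Du et al.

**Theorem 2 (FDR control for the local test).** *Under Assumption 1 and (1), for any $\alpha_{\rm BH}\in(0,1)$, every run satisfies*

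$$
\mathbb E(W_j\mid\mathbf M,\text{splits})\le1\qquad\text{for all }j\in J. \tag{6}
$$

*In particular, the local test has $\mathrm{FDR}\le\alpha_{\rm BH}$.*

### 2.4 Step 2: aggregating over the network

Algorithm 2 of Du et al. partitions the missing entries of each row into batches and performs a prescribed number of runs on each batch. Different runs may reuse the same data. Let $\bar e_{i,j}$ be the average of the e-values (5) that $(i,j)$ receives.

Let $\widehat r$ be the largest $r\in[N]$ such that at least $r$ of these averages are at least $N/(\alpha_{\rm eBH}r)$. The output of `clp` is

$$
\mathcal R=\Big\{(i,j)\in\mathcal D:\ \bar e_{i,j}\ge\frac{N}{\alpha_{\rm eBH}\widehat r}\Big\}, \tag{7}
$$

with $\mathcal R=\emptyset$ if there is no such $r$. The next statement contains Theorem 2.5 of Du et al.

**Theorem 3 (FDR control of `clp`).** *Suppose that Assumption 1 holds and that $\mathbf A$ follows the weighted graphon model, or more generally satisfies (1). For all $\alpha_{\rm BH},\alpha_{\rm eBH}\in(0,1)$, all split sizes and all numbers of runs,*

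$$
\mathbb E\{\mathrm{FDP}(\mathcal R)\mid\mathbf M\}\le\alpha_{\rm eBH}.
$$

All three results are proved in full in Section A.

### 2.5 Extensions and comparisons

The bound (6) holds entry by entry, so $\mathcal D$ may be replaced by any subset determined by $\mathbf M$. Taking $\mathbf A$ and $\mathbf M$ symmetric and testing the upper triangle gives the theorem for undirected networks.

For bipartite networks, the predictor may use all rows other than $i$. Let $X_k$ be the whole of column $k$ with its mark, and swap columns only. Then (2) still holds and the proofs apply unchanged, with column exchangeability in place of (1). This recovers the two FDR theorems in Section D of the supplement of Du et al.

We now compare the arguments. For Du et al. we refer to the route laid out in their Sections 2.3–2.4, since their supplementary section of proofs is absent from the version we consulted. Written out for random hypotheses, that route and the alternatives in Section 1.1 reach (6) in four steps:

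1. Find a conditioning that fixes the other p-values and leaves the scores of the block exchangeable.
2. Introduce an oracle p-value and prove that it is conditionally super-uniform.
3. Replace $|R|$ by a leave-one-out or auxiliary rejection count that is fixed by the conditioning, and justify the replacement.
4. Apply super-uniformity at the resulting threshold and integrate.

The lemma of Blanchard and Roquain does not directly shorten this route. It needs a super-uniform variable of which the rejection count is a nonincreasing function. Here $p_j$ need not be super-uniform, and the rejection count need not be a function of the oracle p-value, even with the other p-values fixed.

Proposition 1 replaces the four steps by two maxima over one finite set: the largest score and the largest p-value among the swaps that give a false rejection. The two may occur at different swaps. Avoiding the first step is useful in itself, because the conditioning stated in Proposition 2.3 of Du et al. has to be enlarged before it yields independence (Example B.3).

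## 3 Concluding remarks

The proof shows which features of `clp` make it valid. The blocks of a run are disjoint, one prediction function serves a whole block, and the BH threshold is monotone. Any predictor of the form (2) may therefore replace the kernel estimator.

In their experiments, Du et al. also multiply the e-values by an inflation factor. That variant is outside both their theorem and ours.

---

# Supplementary Material

Section A contains the proofs, which use no outside result. Section B contains three examples that the proofs do not use.

## A Proofs

**Proof of Proposition 1.** Write $B=B_j$. Since $B$ is disjoint from $T\cup\{i\}$, swapping $j$ with $k\in B$ interchanges the columns $X_j$ and $X_k$ and fixes all others. By (2), it interchanges the scores $V_j$ and $V_k$ and fixes the other scores in $B$. Since the blocks are disjoint, it changes no p-value of the run except $p_j$.

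Let $F=\{k\in B:W_j^{(k)}>0\}$, which we may assume is nonempty. For $k\in F$, the null holds after the swap, so $\widehat V_j^{(k)}\ge V_j^{(k)}=V_k$. The calibration scores after the swap are the $V_l$ with $l\in B\setminus\{k\}$. Hence (3) gives

$$
|B|\,p_j^{(k)}\ \ge\ \#\{l\in B:V_l\le V_k\}.
$$

For a member $k$ of $F$ with the largest score $V_k$, the right side is at least $|F|$.

Now choose $h\in F$ with the largest p-value $p_j^{(h)}$. For every $k\in F$,

$$
t^{(k)}\ \ge\ t^{(h)}\ \ge\ p_j^{(h)}\ \ge\ |F|/|B| .
$$

The first inequality holds because $p_j^{(k)}\le p_j^{(h)}$ and the other p-values agree. The second holds because $j$ is rejected after swap $h$. The third follows from the preceding paragraph and the choice of $h$. By (5),

$$
\sum_{k\in B}W_j^{(k)}=\sum_{k\in F}\frac1{t^{(k)}}\le|B|. \qquad\square
$$

**Proof of Theorem 2.** The pattern $\mathbf M$ and the splits are jointly independent of $(\mathbf A,U)$, so we may treat them as fixed. By (1), each swap preserves the law of $(\mathbf A,U)$. Thus $\mathbb EW_j^{(k)}=\mathbb EW_j$ for all $k\in B_j$, and Proposition 1 gives (6). By (5), the local FDP equals $(\alpha_{\rm BH}/m)\sum_{j\in J}W_j$, whose expectation is at most $\alpha_{\rm BH}$. $\square$

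**Proof of Theorem 3.** If $(i,j)\in\mathcal R$, then (7) gives $1/|\mathcal R|\le1/\widehat r\le\alpha_{\rm eBH}\bar e_{i,j}/N$. Therefore

$$
\mathrm{FDP}(\mathcal R)\le\frac{\alpha_{\rm eBH}}N\sum_{(i,j)\in\mathcal D}\bar e_{i,j}\mathbf 1_{H_{i,j}} .
$$

Each of the $N$ summands is an average of variables $W_j$ over runs. By (6), its expectation given $\mathbf M$ and the splits is at most $1$. Averaging over the splits completes the proof. $\square$

## B Examples

The first two examples support Remark 1. Both take $\mathbf A\equiv0$, a single run containing all missing entries, and $\alpha_{\rm BH}=\alpha_{\rm eBH}=\alpha$. Each locally rejected entry then has e-value $N/(\alpha|R|)$, so (7) returns the local rejection set. Both examples can meet the requirement of Du et al. that calibration sets have size at least $C/\alpha$, however large the constant $C$ is.

**Example B.1 (Ties must be handled).** Take two missing entries with threshold $0$ and calibration sizes $r$ and $r+1$, where $r\ge1/\alpha$. Both nulls are true. A strict count without marks gives the p-values $1/(r+1)$ and $1/(r+2)$, so $\widehat\ell=2$. The usual BH rule rejects both nulls, and the rule $p_j<p_{(\widehat\ell)}$ rejects one. In either case the FDR is $1$.

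**Example B.2 (The BH cutoff must be included).** Use (3) with uniform marks, but reject only when $p_j<p_{(\widehat\ell)}$. Fix an integer $C\ge2$, let $r>2C$, and put $\alpha=C/r$.

Take $r$ false nulls with threshold $-1$ and calibration size $r$. Their p-values equal $1/(r+1)$. Take also $r$ true nulls with threshold $0$ and calibration size $r+1$. Their p-values are independent and uniform on $\{1,\dots,r+2\}/(r+2)$, and exactly $C$ points of this grid are at most $\alpha$.

Consider the event that some null p-value equals $1/(r+2)$ and none lies in $(1/(r+2),\alpha]$. Since $1/(r+1)\le\alpha/2$, on this event $p_{(\widehat\ell)}=1/(r+1)$, and the strict rule has FDP equal to $1$. The event has probability

$$
\Big(1-\frac{C-1}{r+2}\Big)^r-\Big(1-\frac{C}{r+2}\Big)^r\ \longrightarrow\ e^{1-C}-e^{-C}>0
\qquad(r\to\infty),
$$

which exceeds $\alpha=C/r$ for large $r$.

**Example B.3 (Dependence through the target row).** Proposition 2.3 of Du et al. states that the p-values of a batch are independent given $\mathbf M$, $(\xi_s)_{s\in T}$ and $(A_{s,s'})_{s,s'\in T}$. Let $A_{u,v}=\xi_u$ for $u\ne v$, and let all thresholds equal $1/2$. Take a fixed $\mathbf M$, a positive kernel, $m\ge2$, and nonempty training and calibration sets.

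Every prediction in row $i$ then equals $\xi_i$. Hence all $p_j$ equal $1$ when $\xi_i<1/2$, and each $p_j$ equals $1/|B_j|$ when $\xi_i>1/2$. The conditioning variables are independent of $\xi_i$, so the p-values are conditionally dependent.

When the entries are independent given the latent variables, the statement is repaired by also conditioning on $\xi_i$ and $(A_{i,s})_{s\in T}$. By Theorem 3, the FDR guarantee is unaffected.
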